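\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{convention}[equation]{Convention}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\xs}[1]{\overset{#1}{\rightsquigarrow}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathfrak E}
\newcommand{\HH}{\mathbf H}
\newcommand{\KK}{\mathbf K}
\newcommand{\FinPS}{\mathbf{FinPS}}
\newcommand{\Cov}{\mathbf{Cov}}
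\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\ev}{ev}

\title{The homotopy groups of coalescable stochastic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the homotopy type of the simplicial set whose $1$-cocycles are the semi-functors of Fullwood and Parzygnat. Its simplices are the finite Markov chains whose paths are determined by their endpoints. For probabilities in a subfield $\kk$ of $\R$, taken with no topology, it is a product of Eilenberg--MacLane spaces. Its $n$-th homotopy group is the $n$-th exterior power over $\kk$ of Cathelineau's infinitesimal dilogarithm group $\ker(\kk\otimes\kk_{>0}\to\Omega^1_{\kk/\Q})$. The isomorphisms are given by explicit cocycles, which we call \emph{higher conditional entropies}. As consequences, we classify all group-valued semi-functors and compute all $K$-groups of finite probability spaces with respect to conditionally independent squares.
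\end{abstract}

\tableofcontents

\section{Introduction}

The conditional entropy of a measure-preserving stochastic map $(X,p)\xs{f}(Y,q)$ of finite probability spaces is the number
\[
H(f|p):=-\sum_{x,y}p_xf_{yx}\log f_{yx},
\]
where $f_{yx}$ is the probability of the output $y$ on the input $x$. In~\cite{FP}, Fullwood and Parzygnat showed that it is additive on a composable pair exactly when the pair is \define{a.e.\ coalescable}, meaning that the intermediate value is almost surely a function of the input and the output. They called an assignment \define{semi-functorial} if it is additive on all such pairs. Extending a theorem of Baez, Fritz, and Leinster~\cite{BFL}, they proved that conditional entropy is, up to a factor, the only semi-functor that is non-negative, convex linear, continuous, and zero on maps to the one-point space.

Semi-functoriality has a topological meaning. A functor from a category to the additive group $\R$ is a $1$-cocycle on the nerve of that category. The category $\FinPS$ of finite probability spaces and stochastic maps has a zero object, so its nerve is contractible. A semi-functor is a $1$-cocycle on a smaller simplicial set $\N$, which we call the \define{coalescable nerve}. Its $n$-simplices are those Markov chains
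\[
(X_0,p^0)\xs{f^1}(X_1,p^1)\xs{f^2}\cdots\xs{f^n}(X_n,p^n)
\]
whose path $(x_0,\dots,x_n)$ is almost surely determined by $x_0$ and $x_n$. This space is not contractible, since conditional entropy is non-zero on the loop that tosses a fair coin and then discards the outcome. What, then, is its homotopy type? In particular, does it carry invariants in dimensions greater than one?

We answer this question completely. Suppose all probabilities lie in a subfield $\kk\subseteq\R$, the case $\kk=\R$ being that of~\cite{FP}. Let $\Gamma$ be the multiplicative group $\kk_{>0}$, and replace the surprisal $-\log t$ by the formal symbol $\langle t\rangle:=1\otimes t^{-1}$ in the $\kk$-vector space $L:=\kk\otimes_\Z\Gamma$. The \define{$n$-th conditional entropy} of a chain is the expected exterior product of the surprisals along its path,
\[
\HH_n:=\mathbb E\Big[\langle f^1_{x_1x_0}\rangle\wedge\cdots\wedge\langle f^n_{x_nx_{n-1}}\rangle\Big]\in\Lambda^n_\kk L .
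\]
Finally, let $\E\subseteq L$ be the kernel of the map $a\otimes t\mapsto a\,dt/t$ to the K\"ahler differentials $\Omega^1_{\kk/\Q}$. Our results are the following.

\begin{enumerate}
\item \underline{\smash{Homotopy type}} (Theorem~\ref{thm:main}): For every $n\ge1$, the cochain $\HH_n$ is a cocycle, and evaluating it on spheres is an isomorphism $\pi_n(\N)\cong\Lambda^n_\kk\E$. Moreover,
\[
\N\simeq\prod_{n\ge1}K(\Lambda^n_\kk\E,n).
\]
Thus conditional entropy is the first of an infinite sequence of invariants, and a sphere in $\N$ can be contracted exactly when its conditional entropy vanishes.
\item \underline{\smash{Universality}} (Theorem~\ref{thm:universal}): Up to a coboundary, every semi-functor with values in any group is the composite of $\HH_1$ with a homomorphism. No positivity, convexity, or continuity is assumed. On morphisms with algebraic probabilities, $\HH_1$ is determined by the real number $H(f|p)$ (Corollary~\ref{cor:algebraic}).
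\item \underline{\smash{$K$-theory}} (Theorem~\ref{thm:K}): The loop space of $\N$ is the $K$-theory, in the sense of~\cite{CKMZ}, of fully supported finite probability spaces with conditionally independent squares. Hence $K_n\cong\Lambda^{n+1}_\kk\E$ for all $n\ge0$.
\end{enumerate}

For $\kk=\Q$, the group $\pi_n(\N)$ is a rational vector space with one basis vector for each set of $n$ primes. The vector for $\{2,3\}$ arises because a fair die can be rolled by making a two-way choice and then a three-way choice, or in the opposite order (Example~\ref{ex:die}).

The proof begins with the bloom construction of~\cite{FP}. Iterating it turns a Markov chain into a random weighted tree, namely the tree of possible futures of its initial state. Coalescability makes this assignment simplicial, and we show that it is a weak equivalence. Random trees form a simplicial convex set, whose homotopy groups we identify with $\Tor^{\Z[\Gamma]}_n(\kk,\kk)$.

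The space $\E$ is not new. Cathelineau~\cite{Ca88,Ca96} studied it as the vector space presented by the functional equation of the infinitesimal dilogarithm, which he and Kontsevich~\cite{Ko} recognized as the equation of entropy; see also Im and Khovanov~\cite{IK}. There the scalars and the functional equation are part of the definition, whereas here both follow from coalescability. We use a description of $\E$ as a conormal module of a group ring. That module and its link with entropy occur in work of Connes and Consani~\cite{CC}; compare also~\cite{CD}. Entropy appears as a derivation of the operad of simplices~\cite{Br}, and as a degree-one class in information cohomology~\cite{BB,Vi}, whose higher degrees are studied in~\cite{LKS}. Those theories use different complexes from ours. Li~\cite{Li} gave another universal property of entropy. The closest analogue of our computation that we know is Malkiewich's formula $K_n\cong\Lambda^{n+1}_\Q\R$ for scissors congruence on the line under translations~\cite[Theorem~1.4]{Mal}. To our knowledge, the space $\N$ has not been considered before.

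\section{The coalescable nerve}

This section recalls the notions we need from~\cite{FP} and extends coalescability from pairs to chains of any length.

\begin{convention}
Throughout, $\kk$ is a subfield of $\R$ and $\Gamma$ is the multiplicative group of its positive elements. Exterior powers are taken over $\kk$. Finite sets are taken to be hereditarily finite, so that our categories are small. We write $[n]$ for the poset $\{0<\dots<n\}$. No topology is placed on sets of probability measures or stochastic maps.
\end{convention}

\begin{definition}
An object $(X,p)$ of $\FinPS$ is a finite set with a $\kk$-valued probability measure. A point $x$ is \define{non-null} if $p_x>0$. A morphism $(X,p)\xs{f}(Y,q)$ is a family of $\kk$-valued probability measures $f_x=(f_{yx})_{y\in Y}$ with $q_y=\sum_xf_{yx}p_x$, and composition is matrix multiplication. A morphism is \define{deterministic} if it is given by a function. The unique morphism from $(X,p)$ to the one-point space $(\bullet,1)$ is denoted by $!_p$.
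\end{definition}

\begin{definition}[{\cite[Section~5]{FP}}]
A pair $(X,p)\xs{f}(Y,q)\xs{g}(Z,r)$ is \define{a.e.\ coalescable} if, whenever $x$ is non-null and $z\in Z$, at most one $y$ satisfies $g_{zy}f_{yx}\neq0$. A \define{semi-functor} with values in a group $G$ assigns to each morphism $f$ an element $F(f)\in G$, so that $F(g\circ f)=F(g)F(f)$ on all a.e.\ coalescable pairs.\footnote{Only $G=\R$ is considered in~\cite{FP}.}
\end{definition}

\begin{definition}
A \define{process} of length $n$ is a functor $X:[n]\to\FinPS$. We write $(X_i,p^i)$ for its objects, $f^{ji}:X_i\rightsquigarrow X_j$ for its morphisms, and $f^i:=f^{i,i-1}$ for its steps. A \define{segment} is a sequence $(x_i,\dots,x_j)\in X_i\times\dots\times X_j$ whose probability
\[
\mathbb P(x_i,\dots,x_j):=p^i_{x_i}f^{i+1}_{x_{i+1}x_i}\cdots f^j_{x_jx_{j-1}}
\]
is non-zero. A \define{path} is a segment with $i=0$ and $j=n$. The process is \define{coalescable} if any two paths with the same endpoints are equal.
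\end{definition}

For an order-preserving map $\theta:[m]\to[n]$, set $\theta^*X:=X\circ\theta$. By the definition of composition, the law of the path of $\theta^*X$ is the image of the law of the path of $X$ under $(x_i)\mapsto(x_{\theta(i)})$.

\begin{lemma}\label{lem:segments}
Let $X$ be coalescable. Then every segment $(x_i,\dots,x_j)$ is determined by $x_i$ and $x_j$, and
\[
f^{ji}_{x_jx_i}=f^{i+1}_{x_{i+1}x_i}\cdots f^j_{x_jx_{j-1}} .
\]
Moreover, $\theta^*X$ is coalescable for every $\theta:[m]\to[n]$.
\end{lemma}

\begin{proof}
For $i>0$, each non-null point of $X_i$ is reached with positive probability from a non-null point of $X_{i-1}$. Also, each measure $f^i_x$ has non-empty support. Hence every segment extends to a path. Two segments with the same endpoints can be extended by the same entries, so they are equal. The sum defining $f^{ji}_{x_jx_i}$ therefore has only one non-zero term. Finally, a path of $\theta^*X$ comes from a segment of $X$ with the same endpoints by deleting and repeating entries.
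\end{proof}

\begin{definition}
The \define{coalescable nerve} $\N$ is the simplicial subset of the nerve of $\FinPS$ consisting of the coalescable processes. It is based at $(\bullet,1)$.
\end{definition}

\begin{remark}\label{rmk:groupoid}
Every morphism is an edge of $\N$, and the edges $!_p$ show that $\N$ is connected. The $2$-simplices are the a.e.\ coalescable pairs. The fundamental groupoid of a simplicial set is generated by its edges, with one relation for each $2$-simplex. Hence a semi-functor with values in $G$ is the same as a functor from the fundamental groupoid of $\N$ to $G$.
\end{remark}

\section{Higher conditional entropies}

We now construct cocycles on $\N$ in every degree and state the main theorem.

\begin{definition}
Let $L:=\kk\otimes_\Z\Gamma$ and $\langle t\rangle:=1\otimes t^{-1}$, so that $\langle tt'\rangle=\langle t\rangle+\langle t'\rangle$. Set
\[
\E:=\ker\big(L\to\Omega^1_{\kk/\Q},\ a\otimes t\mapsto a\,dt/t\big),
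\]
and let $\ev:L\to\R$ be the map $a\otimes t\mapsto a\log t$. We regard $\Lambda^n\E$ as a subspace of $\Lambda^nL$.
\end{definition}

The Bayesian inverse of $(X,p)\xs{f}(Y,q)$ is given at non-null $y$ by $\overline f_{xy}=f_{yx}p_x/q_y$.

\begin{definition}
Let $X\in\N_n$ with $n\ge1$. Its \define{$n$-th conditional entropy} and \define{$n$-th conditional information loss} are the following sums over its paths $\gamma=(x_0,\dots,x_n)$:
\begin{align*}
\HH_n(X)&:=\sum_\gamma\mathbb P(\gamma)\,\langle f^1_{x_1x_0}\rangle\wedge\dots\wedge\langle f^n_{x_nx_{n-1}}\rangle,\\
\KK_n(X)&:=\sum_\gamma\mathbb P(\gamma)\,\big\langle\overline{f^1}_{x_0x_1}\big\rangle\wedge\dots\wedge\big\langle\overline{f^n}_{x_{n-1}x_n}\big\rangle .
\end{align*}
\end{definition}

Both vanish on degenerate simplices, because $\langle1\rangle=0$. The numbers $\ev\HH_1(f)$ and $\ev\KK_1(f)$ are the conditional entropy and the conditional information loss of~\cite{FP}. The entropic Bayes' rule of that paper extends to all degrees.

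\begin{proposition}[Higher entropic Bayes' rule]\label{prop:cocycle}
The cochains $\HH_n$ and $\KK_n$ are cohomologous $\Lambda^nL$-valued cocycles on $\N$.
\end{proposition}

\begin{proof}
Fix $X\in\N_m$ and a path $(x_0,\dots,x_m)$. Define $L$-valued cochains on the simplex $\Delta^m$ by
\[
u(i):=\langle p^i_{x_i}\rangle,\qquad a(i,j):=\langle f^{ji}_{x_jx_i}\rangle,\qquad b(i,j):=\big\langle\overline{f^{ji}}_{x_ix_j}\big\rangle .
\]
Lemma~\ref{lem:segments} gives $\delta a=0$, and Bayes' rule gives $a-b=\delta u$. Take cup products with coefficients in the exterior algebra of $L$. Then $a^n$ and $b^n$ are cocycles, and
\[
a^n-b^n=\sum_{j=0}^{n-1}a^j(\delta u)b^{n-1-j}=\delta\sum_{j=0}^{n-1}(-1)^ja^j\,u\,b^{n-1-j}.
\]
The cochains $u,a,b$ and the law of the path are compatible with passing to faces. Averaging over paths therefore gives identities of cochains on $\N$, in which $a^n$ and $b^n$ become $\HH_n$ and $\KK_n$.
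\end{proof}

\begin{theorem}[Homotopy type of the coalescable nerve]\label{thm:main}
For every subfield $\kk\subseteq\R$ and every $n\ge1$, the composite
\[
\pi_n(\N)\longrightarrow H_n(\N;\Z)\xrightarrow{\ \HH_n\ }\Lambda^nL
\]
is an isomorphism onto $\Lambda^n\E$. Moreover, $\N$ is weakly equivalent to $\prod_{n\ge1}K(\Lambda^n\E,n)$.
\end{theorem}

The elements $1\otimes\ell$, for $\ell$ prime, are linearly independent and lie in $\E$. Hence all of these groups are infinite-dimensional over $\kk$. The proof of the theorem occupies the next three sections.

\section{Blooms and forests}

The bloom of a stochastic map keeps the input along with the output~\cite[Section~7]{FP}. Doing this at every step of a process produces a forest. In this section, we use forests to map $\N$ to a simplicial convex set.

\begin{definition}
A \define{forest} of height $n$ is a sequence of surjections of finite sets $W_0\leftarrow W_1\leftarrow\dots\leftarrow W_n$, sending each vertex to its parent, together with weights $w:W_i\to\Gamma$. For $i<n$, the weight of each vertex of $W_i$ must equal the sum of the weights of its children. The elements of $W_0$ are the \define{roots}, and their total weight is the \define{mass}. A \define{tree} is a forest with a single root, of weight $1$. We write $\F_n$ and $\mathcal T_n$ for the sets of isomorphism classes of forests and of trees of height $n$. The empty forest is allowed.
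\end{definition}

Under disjoint union, $\F_n$ is a commutative monoid, on which $\Gamma$ acts by scaling weights. It is the free commutative monoid on $\Gamma\times\mathcal T_n$, so its Grothendieck group $\F_n^+$ is the free $\Z[\Gamma]$-module on $\mathcal T_n$. Setting $(\theta^*W)_i:=W_{\theta(i)}$ makes $\F$ a simplicial commutative monoid and $\F^+$ a simplicial $\Z[\Gamma]$-module. The simplicial operators preserve mass.

\begin{definition}
Regard $\kk$ as a $\Z[\Gamma]$-algebra by $[t]\mapsto t$, and set
\[
V:=\kk\otimes_{\Z[\Gamma]}\F^+ .
\]
This is a simplicial vector space, and $V_n$ has basis $\mathcal T_n$. The mass of a vector is the sum of its coefficients. Let $\nu:\F\to V$ be the canonical map. Its image $C$ consists of the vectors with non-negative coefficients. Let $A\subseteq V$ consist of the vectors of mass $1$. The simplicial set of \define{random trees} is $D:=A\cap C$.
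\end{definition}

In each degree, let $e$ denote the tree with one vertex on every level. The only vertex of $D$ or of $A$ is $e$, so both are connected.

\begin{definition}
For $X\in\N_n$, let $W(X)$ be the forest whose vertices on level $i$ are the segments $(x_0,\dots,x_i)$, weighted by their probabilities. The parent of a segment is obtained by deleting its last entry. For non-null $x\in X_0$, let $T_x$ be the component with root $x$, rescaled to be a tree. The \define{random tree} of $X$ is
\[
\Phi(X):=\nu(W(X))=\sum_{x\text{ non-null}}p^0_x\,[T_x]\in D_n .
\]
\end{definition}

\begin{remark}\label{rmk:forestprocess}
Conversely, a forest $W$ of mass $1$ may be regarded as a process. Its objects are the levels, and its steps move from a vertex $v$ to a child $v'$ with probability $w(v')/w(v)$. A path is determined by its last entry, so this process is coalescable, and $\Phi(W)=\nu(W)$. In particular, every element of $D_n$ is the random tree of a forest.
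\end{remark}

\begin{lemma}
The map $\Phi:\N\to D$ is simplicial.
\end{lemma}

\begin{proof}
Every simplicial operator is a composite of face maps $d_0$ and an operator $\theta^*$ with $\theta(0)=0$. In the latter case, the map
\[
(x_0,x_1,\dots,x_{\theta(i)})\mapsto(x_{\theta(0)},\dots,x_{\theta(i)})
\]
is a measure-preserving surjection from level $i$ of $\theta^*W(X)$ to level $i$ of $W(\theta^*X)$. It respects parents, and it is injective by Lemma~\ref{lem:segments}. The two forests are therefore isomorphic.

The roots of $d_0W(X)$ are the segments $(x_0,x_1)$. The component at such a root is the tree $T_{x_1}$ of the process $d_0X$, scaled by $p^0_{x_0}f^1_{x_1x_0}$. Summing over $x_0$ gives $d_0\Phi(X)=\sum p^1_{x_1}[T_{x_1}]=\Phi(d_0X)$.
\end{proof}

\section{Coverings of processes}

The map $\Phi$ forgets which branches of a process pass through the same state. We show here that this loses no homotopical information.

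\begin{theorem}\label{thm:trees}
The map $\Phi:\N\to D$ is a weak equivalence.
\end{theorem}

The proof uses morphisms of processes that preserve the random tree, and three lemmas about them.

\begin{definition}
Let $X,Y\in\N_n$. A \define{covering} $\varphi:X\to Y$ is a natural transformation with deterministic components such that $\varphi_j$ is injective on the support of $f^{ji}_x$, for all $i\le j$ and all non-null $x\in X_i$. We write $\Cov_n$ for the category of coalescable processes of length $n$ and coverings.
\end{definition}

Write $g^{ji}$ for the morphisms of $Y$. A covering sends non-null points to non-null points, and it sends the support of $f^{ji}_x$ into that of $g^{ji}_{\varphi_i(x)}$. Hence coverings compose. They are preserved by the operators $\theta^*$, so $[n]\mapsto\Cov_n$ is a simplicial object in categories.

\begin{lemma}\label{lem:local}
Let $\varphi:X\to Y$ be a natural transformation of processes with deterministic components, where $Y$ is coalescable. Suppose that $\varphi_i$ is injective on the support of $f^i_x$ for all $i\ge1$ and all non-null $x\in X_{i-1}$. Then $X$ is coalescable and $\varphi$ is a covering. Moreover, $\varphi$ induces an isomorphism of trees $\varphi^x:T_x\to T_{\varphi_0(x)}$ for each non-null $x\in X_0$, and $\Phi(X)=\Phi(Y)$.
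\end{lemma}

\begin{proof}
By naturality, $\varphi_i$ pushes $f^i_x$ forward to $g^i_{\varphi_{i-1}(x)}$. For non-null $x$, it therefore restricts to a probability-preserving bijection of supports. By induction on length, $\varphi$ maps the segments starting at a non-null point bijectively to the segments starting at its image, and it preserves transition probabilities. This gives the isomorphisms $\varphi^x$.

Suppose two segments start at $x\in X_i$ and end at points of $X_j$ with the same image under $\varphi_j$. Their images in $Y$ are equal by Lemma~\ref{lem:segments}, so the segments are equal. This shows both that $X$ is coalescable and that $\varphi$ is a covering. Finally, $\Phi(X)=\Phi(Y)$ because $\varphi_0$ preserves measure.
\end{proof}

Let $S_{m,n}$ be the set of strings $X^0\to\dots\to X^m$ in $\Cov_n$. These sets form a bisimplicial set $S$ with $S_{0,\bullet}=\N$. The next argument adapts Waldhausen's swallowing lemma~\cite[Lemma~1.6.5]{Wa}.

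\begin{lemma}\label{lem:swallow}
For each $m$, the inclusion $\N\to S_{m,\bullet}$ of constant strings is a homotopy equivalence.
\end{lemma}

\begin{proof}
Sending a string to its last process $X^m$ is a retraction. View a string as a functor $[m]\times[n]\to\FinPS$. For an order-preserving map $\varepsilon:[n]\to[1]$, precompose this functor with the order-preserving map
\[
(s,i)\mapsto\begin{cases}(s,i)&\text{if }\varepsilon(i)=0,\\(m,i)&\text{if }\varepsilon(i)=1.\end{cases}
\]
This gives processes and natural transformations $X^0_\varepsilon\to\dots\to X^m_\varepsilon=X^m$.

Consider the component of $X^s_\varepsilon\to X^{s+1}_\varepsilon$ at $i$. If $\varepsilon(i)=1$, it is an identity. If $\varepsilon(i)=0$, it is the component of $X^s\to X^{s+1}$, and for $i\ge1$ the $i$-th step of $X^s_\varepsilon$ is that of $X^s$. In both cases it is deterministic and satisfies the injectivity hypothesis of Lemma~\ref{lem:local}. By descending induction on $s$, the new string lies in $S_{m,n}$.

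The construction commutes with simplicial operators in $n$, so it defines a homotopy $S_{m,\bullet}\times\Delta^1\to S_{m,\bullet}$. At $\varepsilon=0$ this is the identity, and at $\varepsilon=1$ it is the retraction onto constant strings.
\end{proof}

\begin{lemma}\label{lem:fibres}
For each $\mu\in D_n$, the full subcategory $\Cov_n(\mu)\subseteq\Cov_n$ of processes with random tree $\mu$ has contractible nerve.
\end{lemma}

\begin{proof}
By Remark~\ref{rmk:forestprocess}, we can fix a forest $Z$ in $\Cov_n(\mu)$. Let $r$ be its measure on $Z_0$. For $X$ in $\Cov_n(\mu)$, we construct a forest $X\star Z$ that covers both $X$ and $Z$.

Its roots are the triples $(x,z,\iota)$, where $x\in X_0$ is non-null, $z\in Z_0$, and $\iota:T_x\to T_z$ is an isomorphism. If $\tau$ is the class of $T_x$ and $\mu_\tau>0$ is its coefficient in $\mu$, this root has weight
\begin{equation}\label{eq:weight}
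\frac{p^0_x\,r_z}{\mu_\tau\,|\Aut\tau|}.
\end{equation}
Attach to it a copy of $T_x$ scaled by this weight. A vertex of $X\star Z$ is thus a tuple $(x,z,\iota,\gamma)$, where $\gamma$ is a segment of $X$ starting at $x$.

In each of $X_0$ and $Z_0$, the points with tree $\tau$ have total probability $\mu_\tau$. Hence the weights~\eqref{eq:weight} sum to $p^0_x$ for fixed $x$, and to $r_z$ for fixed $z$. In particular, $X\star Z$ has mass $1$. Send $(x,z,\iota,\gamma)$ to the last entry of $\gamma$, and to the last entry of $\iota(\gamma)$. Both maps commute with the steps and are injective on the children of each vertex. They preserve measure on level $0$, and hence on every level. By Lemma~\ref{lem:local}, they are coverings
\begin{equation}\label{eq:zigzag}
X\longleftarrow X\star Z\longrightarrow Z .
\end{equation}

A covering $\varphi:X\to Y$ induces the map
\[
X\star Z\to Y\star Z,\qquad(x,z,\iota,\gamma)\mapsto\big(\varphi_0(x),\,z,\,\iota\circ(\varphi^x)^{-1},\,\varphi^x(\gamma)\big).
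\]
Above a root $(y,z,\iota')$ there is exactly one root for each non-null $x\in\varphi_0^{-1}(y)$. So this map preserves measure on level $0$, by~\eqref{eq:weight}. It is an isomorphism on each attached tree, and is therefore a covering. The formula respects identities and composition, and it commutes with both maps in~\eqref{eq:zigzag}.

Thus $-\star Z$ is an endofunctor of $\Cov_n(\mu)$ with natural transformations to the identity functor and to the constant functor $Z$. These two functors are therefore homotopic on the nerve.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Regard $\N$ and $D$ as bisimplicial sets that are constant in $m$. Since coverings preserve random trees, $\Phi$ factors as $\N\to S\to D$. The first map is a weak equivalence for each fixed $m$ by Lemma~\ref{lem:swallow}. The second is a weak equivalence for each fixed $n$ by Lemma~\ref{lem:fibres}. A map of bisimplicial sets with either property induces a weak equivalence of diagonals~\cite[Section~IV.1]{GJ}.
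\end{proof}

\section{The homotopy groups of random trees}

It remains to compute the homotopy type of $D$. We first replace it by the affine space $A$, and then solve a problem in linear algebra. Recall that the homotopy groups of a simplicial abelian group are the homology groups of its complex with differential $\partial=\sum(-1)^id_i$. We use the following form of the group completion theorem.

\begin{theorem}[Quillen~\cite{Qu}]\label{thm:quillen}
Let $M$ be a simplicial commutative monoid, and let $M^+$ be its levelwise Grothendieck group. Then the natural map of Pontryagin rings
\[
H_*(M;\Z)[\pi_0(M)^{-1}]\to H_*(M^+;\Z)
\]
is an isomorphism.
\end{theorem}

\begin{lemma}\label{lem:affine}
The inclusion $D\to A$ is a weak equivalence.
\end{lemma}

\begin{proof}
We begin with Eckmann's argument on spaces with a mean~\cite{Ec}. Consider the pointed simplicial maps
\[
\avg:D\times D\to D,\quad(v,v')\mapsto\tfrac12(v+v'),\qquad\quad\kappa:D\to D,\quad v\mapsto\tfrac12(v+e).
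\]
The map $\avg$ restricts to $\kappa$ on each factor and to the identity on the diagonal. For $g\in\pi_n(D)$ with $n\ge1$, written multiplicatively, this gives
\[
g=\avg_*(g,g)=\kappa_*(g)^2=\kappa_*(g^2).
\]
Hence $\kappa_*$ is injective and surjective, and $\kappa$ is a weak equivalence. Composing $|{\avg}|$ with a pointed homotopy inverse of $|\kappa|$ makes $|D|$ an H-space.

Now apply Theorem~\ref{thm:quillen} to $C$, whose Grothendieck group is $V$. The components of $C$ are the sets $tD$ for $t\in\kk_{\ge0}$, and $te$ is a vertex of $tD$. Taking the part of mass $1$ gives
\[
H_*(A;\Z)\cong\varinjlim_{t\ge1}H_*(tD;\Z),
\]
where the transition maps are translations by multiples of $e$. The values $t=2^j$ are cofinal. After rescaling, the translation $2^jD\to2^{j+1}D$ is the weak equivalence $\kappa$. Hence $D\to A$ is a homology isomorphism.

Subtracting $e$ identifies $A$ with a simplicial abelian group. So $|D|$ and $|A|$ are connected H-spaces, and in particular simple spaces. A homology isomorphism between connected simple CW complexes is a homotopy equivalence~\cite[Proposition~4.74]{Ha}.
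\end{proof}

The levelwise Cartesian product of forests, with product weights, makes $\F^+$ a simplicial commutative $\Z[\Gamma]$-algebra. Hence $V$ is a simplicial commutative $\kk$-algebra, and $\pi_*(V)$ is a graded algebra under the shuffle product.

\begin{lemma}\label{lem:resolution}
The mass map $\F^+\to\kk$ is a free resolution of $\kk$ over $\Z[\Gamma]$. Consequently, $\pi_*(V)\cong\Tor_*^{\Z[\Gamma]}(\kk,\kk)$ as graded algebras.
\end{lemma}

\begin{proof}
The only forest of mass $0$ is empty. For a forest of mass $t>0$ and an order-preserving map $\varepsilon:[n]\to[1]$, collapse each level $i$ with $\varepsilon(i)=0$ to a single vertex of weight $t$. This is a simplicial contraction of the forests of mass $t$. So the mass map $\F\to\kk_{\ge0}$ is a weak equivalence to a discrete monoid.

By Theorem~\ref{thm:quillen}, the components of $\F^+$ are acyclic and are indexed by their mass in $\kk$. They are simple, and hence contractible. Since each $\F^+_n$ is free, this proves the first claim. The second follows because the mass map is a homomorphism of algebras.
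\end{proof}

The next lemma is standard commutative algebra. Let $I$ be the kernel of the surjection $\Z[\Gamma]\to\kk$.

\begin{lemma}\label{lem:tor}
The algebra $\Tor_*^{\Z[\Gamma]}(\kk,\kk)$ is the exterior algebra on its degree-one part $I/I^2$. The formula $\sum n_i[t_i]\mapsto\sum n_it_i\otimes t_i$ defines a $\kk$-linear isomorphism $I/I^2\to\E$.
\end{lemma}

\begin{proof}
The ideal $I$ is maximal. We may replace $\Z[\Gamma]$ by its localization $R$ at $I$ without changing $\Tor_*(\kk,\kk)$ or $I/I^2$. For a finitely generated subgroup $\Gamma'\subseteq\Gamma$, let $R'$ be the localization of $\Z[\Gamma']$ at $I\cap\Z[\Gamma']$, and let $\kk'$ be its residue field. The group $\Gamma'$ is free abelian and $I$ contains no non-zero integer. So $R'$ is a localization of a Laurent polynomial ring over $\Q$, and is a regular local ring. The Koszul resolution shows that $\Tor^{R'}_*(\kk',\kk')$ is the exterior algebra on its degree-one part. Since $R$ and $\kk$ are the filtered unions of the $R'$ and the $\kk'$, the first claim follows by passing to the colimit.

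A field of characteristic zero is formally smooth over $\Q$. Hence the conormal sequence
\[
0\to I/I^2\xrightarrow{\ d\ }\kk\otimes_R\Omega^1_{R/\Q}\to\Omega^1_{\kk/\Q}\to0
\]
is exact~\cite[Theorems~25.2 and~26.9]{Mat}. As $R$ is a localization of the group algebra $\Q[\Gamma]$, the middle term is identified with $L$ by $[t]^{-1}d[t]\mapsto1\otimes t$. The first map then has the stated formula, and the second is $a\otimes t\mapsto a\,dt/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:trees} and Lemma~\ref{lem:affine}, the map $X\mapsto\Phi(X)-e$ is a pointed weak equivalence from $\N$ to the component of $0$ in $V$. A connected simplicial abelian group is weakly equivalent to the product of the Eilenberg--MacLane spaces of its homotopy groups~\cite[Section~III.2]{GJ}. By Lemmas~\ref{lem:resolution} and~\ref{lem:tor}, these groups are $\Lambda^n\E$. It remains to show that $\HH_n$ detects them.

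Let $B\Gamma$ be the bar construction, which is the simplicial abelian group with $n$-simplices $[t_1|\cdots|t_n]\in\Gamma^n$. For a forest $W$ of height $n$, set
\[
\rho(W):=\sum_{v\in W_n}w(v)\left[\frac{w(v_1)}{w(v_0)}\,\middle|\,\cdots\,\middle|\,\frac{w(v_n)}{w(v_{n-1})}\right],
\]
where $v_i$ is the ancestor of $v=v_n$ on level $i$. This expression is additive in $W$, homogeneous under scaling, and compatible with simplicial operators and with products of forests. It therefore defines a map of simplicial $\kk$-algebras $\rho:V\to\kk[B\Gamma]$.

The cochain $[t_1|\cdots|t_n]\mapsto\langle t_1\rangle\wedge\dots\wedge\langle t_n\rangle$ on $B\Gamma$ is a cocycle, being a cup power of a homomorphism. Composing it with $\rho$ gives a linear map $h_n:V_n\to\Lambda^nL$ that vanishes on boundaries. By construction, $h_n(e)=0$ and
\[
\HH_n(X)=h_n\big(\Phi(X)-e\big).
\]
A class in $\pi_n(V)$ is represented by an $n$-simplex all of whose faces are $0$, and the same simplex represents its Hurewicz image in normalized chains. The map in the theorem is therefore identified with $h_n:\pi_n(V)\to\Lambda^nL$.

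First let $n=1$. We have $\F_0^+=\Z[\Gamma]$, and the isomorphism $\pi_1(V)\cong I/I^2$ is induced by $\partial:\F_1^+\to I$. A tree $\tau$ of height one with leaf weights $t_j$ has $\partial\tau=\sum_j[t_j]-[1]$. Lemma~\ref{lem:tor} sends this to $\sum_jt_j\otimes t_j=-h_1(\tau)$. Hence $h_1$ is an isomorphism $\pi_1(V)\to\E$.

For general $n$, the shuffle product of $[t_1],\dots,[t_n]$ is $\sum_\sigma\operatorname{sgn}(\sigma)[t_{\sigma(1)}|\cdots|t_{\sigma(n)}]$, where $\sigma$ runs over all permutations. Since $\rho$ is multiplicative,
\[
h_n(\xi_1\cdots\xi_n)=n!\;h_1(\xi_1)\wedge\dots\wedge h_1(\xi_n)\qquad\text{for all }\xi_1,\dots,\xi_n\in\pi_1(V).
\]
As $\pi_n(V)=\Lambda^n\pi_1(V)$ and $n!$ is invertible in $\kk$, the map $h_n$ is an isomorphism onto $\Lambda^n\E$.
\end{proof}

\begin{example}\label{ex:die}
Let $\tau_a$ be the tree of height one with $a$ leaves of equal weight. Let $\tau_{a,b}$ be the tree of height two that splits evenly into $a$ branches, each of which splits evenly into $b$. In $V$ we have $\partial\tau_{a,b}=\tau_b-\tau_{ab}+\tau_a$. So $\tau_{2,3}-\tau_{3,2}$ is a cycle, and
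\[
h_2(\tau_{2,3}-\tau_{3,2})=2\,(1\otimes2)\wedge(1\otimes3)\neq0 .
\]
Each of the two trees witnesses the identity $\log6=\log2+\log3$ for the entropy of a fair die, and their difference is a non-zero element of $\pi_2(\N)$.
\end{example}

\section{A universal characterization of conditional entropy}

In degree one, Theorem~\ref{thm:main} describes what semi-functoriality implies when no other axiom is imposed. Note that $\HH_1(f)$ always lies in $\E$, since its image in $\Omega^1_{\kk/\Q}$ is $-\sum_xp_x\,d\big(\sum_yf_{yx}\big)=0$.

\begin{theorem}[Classification of semi-functors]\label{thm:universal}
Let $F$ be a semi-functor on $\FinPS$ with values in any group $G$. Then there is a unique pair $(\alpha,\beta)$, where $\alpha$ is a $G$-valued function on objects with $\alpha(\bullet,1)=1$ and $\beta:\E\to G$ is a group homomorphism, such that
\[
F(f)=\alpha(Y,q)^{-1}\,\beta\big(\HH_1(f)\big)\,\alpha(X,p)
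\]
for every morphism $(X,p)\xs{f}(Y,q)$. Conversely, every such pair defines a semi-functor.
\end{theorem}

\begin{proof}
By Remark~\ref{rmk:groupoid}, $F$ extends to the fundamental groupoid of $\N$. By Theorem~\ref{thm:main}, its restriction to $\pi_1(\N)$ equals $\beta\circ\HH_1$ for a homomorphism $\beta:\E\to G$. Since $\HH_1$ vanishes on deterministic morphisms, its value on the loop ${!_q}\circ f\circ(!_p)^{-1}$ is $\HH_1(f)$. The formula follows with $\alpha(X,p):=F(!_p)$.

Taking $f={!_p}$ in the formula forces this choice of $\alpha$. The loops above generate $\pi_1(\N)$, so $\beta$ is also unique. The converse follows from Proposition~\ref{prop:cocycle}.
\end{proof}

In these terms, the remaining axioms in the characterization of conditional entropy in~\cite[Section~8]{FP} select the pairs in which $\alpha$ is trivial and $\beta$ is a non-negative multiple of $\ev$. For algebraic probabilities, $\ev$ loses nothing.

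\begin{corollary}\label{cor:algebraic}
Let $(X,p)\xs{f}(Y,q)$ and $(X',p')\xs{g}(Y',q')$ be morphisms all of whose probabilities are algebraic numbers. If $H(f|p)=H(g|p')$, then $\HH_1(f)=\HH_1(g)$. Consequently, $F(f)=F(g)$ for every group-valued semi-functor $F$ that is trivial on all maps to $(\bullet,1)$.
\end{corollary}

\begin{proof}
Let $t_1,\dots,t_m$ be a basis of the subgroup of $\Gamma$ generated by the non-zero entries of $f$ and $g$. Then $\HH_1(f)-\HH_1(g)=\sum_ia_i\otimes t_i$ with $a_i$ algebraic, and the hypothesis says that $\sum_ia_i\log t_i=0$. By Baker's theorem~\cite[Theorem~2.1]{Ba}, logarithms of algebraic numbers that are linearly independent over $\Q$ remain so over $\overline\Q$. Hence every $a_i$ is zero. The last claim follows from Theorem~\ref{thm:universal}.
\end{proof}

\begin{example}
Algebraicity cannot be dropped. Take $\kk=\R$ and $\lambda:=\log2/\log3$. Let $f$ be the toss of a fair coin, with source $(\bullet,1)$. Let $g$ have a two-point source with probabilities $\lambda$ and $1-\lambda$. Suppose it sends the first point to the uniform measure on three outputs and the second point to a fourth output. Both morphisms have conditional entropy $\log2$. However, the semi-functor $\HH_1$ takes the distinct values $1\otimes2$ and $\lambda\otimes3$ on them.
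\end{example}

\appendix
\section{The $K$-theory of finite probability spaces}

Stochastic maps can be recovered from deterministic maps together with their conditionally independent squares~\cite{Si,DHLPS}. In this appendix, we show that the $K$-theory of these squares recovers $\N$.

\begin{definition}
Consider a commutative square of measure-preserving functions between fully supported objects of $\FinPS$,
\[
\begin{array}{ccc}
(U,s)&\longrightarrow&(Z,r)\\
\downarrow&&\downarrow\\
(X,p)&\longrightarrow&(Y,q).
\end{array}
\]
It is \define{conditionally independent} if $U\to X\times_YZ$ is a bijection and $s_{(x,z)}=p_xr_z/q_y$ whenever $x$ and $z$ lie over $y$.
\end{definition}

Equivalently, the fibre of $U$ over each $x$ maps bijectively to the fibre of $Z$ over its image $y$, preserving conditional probabilities. Such squares are closed under pasting in both directions, and they include the identity squares. After reversing all arrows, they form a squares category $\mathcal P$ with initial object $(\bullet,1)$, in the sense of~\cite[Definition~1.4]{CKMZ}.

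Let $T_n\mathcal P$ be the category whose objects are strings of $n$ composable arrows of $\mathcal P$ and whose morphisms are ladders of conditionally independent squares. By~\cite[Definition~2.2]{CKMZ}, the $K$-theory space $K(\mathcal P)$ is the loop space of the realization of the nerve of $T_\bullet\mathcal P$.

\begin{theorem}\label{thm:K}
There is a weak equivalence $K(\mathcal P)\simeq\Omega|\N|$. Hence $K_n(\mathcal P)\cong\Lambda^{n+1}\E$ for all $n\ge0$.
\end{theorem}

\begin{proof}
An object of $(T_n\mathcal P)^{\mathrm{op}}$ is a forest of height $n$ and mass $1$. By the description in terms of fibres, a morphism is a family of measure-preserving functions that maps the children of each vertex bijectively to the children of its image, preserving conditional probabilities. By Lemma~\ref{lem:local} and its proof, this is the same as a covering. So $(T_n\mathcal P)^{\mathrm{op}}$ is the full subcategory of forests in $\Cov_n$, compatibly with the simplicial operators.

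In the proof of Lemma~\ref{lem:fibres}, both $Z$ and $X\star Z$ are forests. That proof therefore also contracts the subcategory of forests with a given random tree, and hence its opposite. So $\Phi$ maps the nerve of $T_n\mathcal P$ to the discrete set $D_n$ by a weak equivalence, for each $n$. It follows that the nerve of $T_\bullet\mathcal P$ has realization weakly equivalent to $|D|$. Theorems~\ref{thm:trees} and~\ref{thm:main} complete the proof.
\end{proof}

\end{document}
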